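# Timing Active Cyber Defense on Networks: A Defender That Is Weaker on Average Can Win

Claude

*Autonomous unpublished manuscript*

**Abstract.** In active cyber defense, benign worms and malware compete for the same computers. Lu, Xu and Yi optimized this contest in a well-mixed population, where the defender cannot win with less average power than the attacker, and left the case of networks open. We study the exact Markov process model on networks, with linear combat powers and a defender that may pause, and show that this rule fails. Consider any infinite bounded-degree network that meets an explicit spectral expansion condition. As the permitted peak power grows, the least average power that suppresses a constant attack tends to the growth rate of an undefended outbreak, which is strictly below the attacker's power. Blind periodic bursts approach this limit, and no feedback strategy beats it. For $d\ge3$, the limiting ratio of the two powers is $1-2/d$ on the $d$-regular tree, and also on large random $d$-regular networks with a sublinear initial outbreak. On infinite vertex-transitive expanders and grids of dimension at least two, a defender that is weaker on average can win with any peak above the attacker's power. Under the spectral condition, we also find the large-peak value of the game in which both sides choose their schedules in secret.

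## 1 Introduction

Active cyber defense lets secure computers clean their compromised neighbors, so that defense spreads over a network in the same way as attack [21]. Running such a defense is costly, and a basic question is how much of it is needed.

Lu, Xu and Yi [15] posed this question as a control problem and as a game. In their well-mixed model, the secure fraction $i_B$ obeys
$$\dot i_B=(\alpha_B-\alpha_R)\,i_B(1-i_B),$$
where $\alpha_B$ and $\alpha_R$ are the powers of the defender and the attacker. The state depends only on $\int(\alpha_B-\alpha_R)\,dt$, so holding ground requires *parity* of average powers. They asked what happens when the network structure is taken into account.

The mean-field approximation gives a disappointing answer: parity is necessary on every network (Section 3). The Markov process behind the approximation behaves differently. When compromised nodes are adjacent, part of their attack power is wasted on each other, and they also shield each other from cleaning. Under constant powers the two effects cancel. A defender who chooses its timing can let the attacker waste power while the outbreak is clustered, and can then do most of its own cleaning after the outbreak has been broken into pieces. This paper determines what such timing is worth.

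### 1.1 Our Contributions

We work directly with the Markov process model of [21], with linear combat powers. As in [15], each player controls one network-wide power level. The defender's power may range from zero to a peak $a$.

First, we solve the long-run control problem against a constant attacker, in the limit of large peak power, on every infinite bounded-degree network that satisfies a spectral condition. The least sufficient average power equals the growth rate $\gamma$ of an undefended outbreak (Theorem 1). The lower bound holds without the spectral condition, even for a defender that sees every node. The upper bound needs no observation at all. On the $d$-regular tree, the answer is $1-2/d$ times the attacker's power for every $d\ge3$ (Theorem 2). The same threshold governs sublinear outbreaks on large random $d$-regular networks (Theorem 4). For $d=3$, the defender can thus beat an attacker that is almost three times stronger on average.

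Second, we show that a large peak is not needed to beat parity. Any peak above the attacker's power suffices on every infinite vertex-transitive expander, and on $\mathbb Z^m$ for every $m\ge2$ (Theorem 3). On the line, parity cannot be beaten.

Third, we let both players choose schedules in advance and in secret, with average powers $\rho_B$ and $\rho_R$. Under the spectral condition, and on regular trees of degree at least four, the large-peak value of the game is $\gamma\rho_R-\rho_B$. A constant attack and randomly timed bursts form an approximate Nash equilibrium (Theorem 5).

Section 2 discusses earlier work and Section 3 defines the model. Sections 4 and 5 treat the control problem and the game. Section 6 lists open questions, and the Appendix contains the proofs. We use the following notation.

| | |
|---:|:---|
| $\alpha_B,\alpha_R$ | powers of the defender (blue) and the attacker (red) |
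| $U_B(t),U_R(t)$ | efforts $\int_0^t\alpha_B$ and $\int_0^t\alpha_R$ |
| $S_t$ | set of compromised nodes at time $t$ |
| $v(S),\ \partial S$ | sum of the degrees in $S$; set of edges leaving $S$ |
| $\lambda,\ \eta$ | spectral radius and irregularity of the network |
| $\gamma,\ \mu$ | growth rate under pure attack; decay rate under pure defense |
| $\rho_a,\ \rho_\infty$ | price of defense with peak $a$; its limit as $a\to\infty$ |

## 2 Related Work

The Markov process model of active cyber defense is due to Xu, Lu and Li [21], who analyzed its mean-field approximation for non-strategic players. Strategic players were introduced in [15] without network structure. Later work includes bifurcation and chaos in the mean-field dynamics [22] and simulations of white worms on networks [3]; see [20] for a survey. To our knowledge, the least average defense power has not previously been determined for the exact process on sparse networks.

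With constant powers, our process is the biased voter model of Williams and Bjerknes [19], studied on grids in [5] and on trees in [14]. Durrett, Foo and Leder [9] showed that a small bias $\epsilon$ gives a front speed of order $\sqrt\epsilon$ in dimension at least two, with a logarithmic correction in the plane. This suggests our schedule for grids, although our proof does not use their theorem.

For reactive defense, the allocation of curing among nodes is studied in [4, 8], and pulsed curing is analyzed at the mean-field level in [13]. A reactive pulse cures nodes independently. An active burst must work inward from the boundary of the outbreak, which is the main difficulty here. Reversals caused by switching, known as Parrondo effects, occur in other competition and epidemic models [1, 18]. Secret timing is also central to the FlipIt game [7].

Our proofs adapt three known ideas. Lemma 3 follows Liggett's comparison of exclusion with independent walks [12, Ch. VIII]. The capacity argument in Appendix C is modeled on the resistance bound for first-passage percolation of Lyons, Pemantle and Peres [16]. The role of escape probabilities under a weak bias is familiar from voter model perturbations [6].

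## 3 The Active Cyber Defense Model on Networks

A network is a simple connected undirected graph with degrees $d_x\le\Delta<\infty$. Unless stated otherwise, the network is infinite and the compromised set is finite. This describes an outbreak that is small compared with the network.

A secure node is compromised at rate $\alpha_R$ times the fraction of its neighbors that are compromised. A compromised node is cleaned at rate $\alpha_B$ times the fraction of its neighbors that are secure. Let $P(x,y)=1/d_x$ for neighbors $x\sim y$, and $P(x,y)=0$ otherwise. The generator is $L=\alpha_RL_R+\alpha_BL_B$, where
$$L_Rf(S)=\sum_{x\in S,\,y\notin S}P(y,x)\,[f(S\cup y)-f(S)],$$
$$L_Bf(S)=\sum_{x\in S,\,y\notin S}P(x,y)\,[f(S\setminus x)-f(S)].$$
In particular, the volume $v(S)=\sum_{x\in S}d_x$ satisfies
$$Lv(S)=(\alpha_R-\alpha_B)\,|\partial S|.\tag{1}$$

Let $\lambda$ be the norm of $P$ for the inner product $\langle f,h\rangle=\sum_xd_xf(x)h(x)$. We call the network an *expander* if $\lambda<1$, that is, if it is nonamenable. Its *irregularity* is
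$$\eta=\sup_{x\sim y}\big(d_x^{-1/2}-d_y^{-1/2}\big)^2 .$$
This is zero for regular networks and is always less than $1/\min_xd_x$.

Suppose that $\alpha_R=1$ and $U_B(t)\le\rho t+C$ with $\rho<1$. The following cases support the parity rule.

- **Constant defense.** By (1), the expected compromised volume never decreases.
- **The well-mixed model.** The quantity $\ln\frac{i_B}{1-i_B}$ changes by $U_B(t)-t$, so $i_B\to0$ whenever $i_B(0)<1$.
- **The mean-field model on any finite network.** Here $\dot r=(1-r)Pr-\alpha_B\,r(1-Pr)$, where $r(x)$ is the probability that $x$ is compromised. The mass $u=\langle r,1\rangle$ satisfies $\dot u=(1-\alpha_B)(u-\langle r,Pr\rangle)$, and $0\le\langle r,Pr\rangle\le u^2$. Thus $\dot u\ge(1-u-\alpha_B)u$, which rules out $u\to0$ if $u(0)>0$.
- **The exact model on the line.** Until it vanishes, a compromised interval has length $|S_0|+N_1(t)-N_2(U_B(t))$, where $N_1,N_2$ are unit Poisson processes. A long interval therefore survives with positive probability.

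## 4 Optimal Control Against a Non-Strategic Attacker

In this section, time is scaled so that $\alpha_R=1$. A defense *strategy* chooses $\alpha_B(t)\in[0,a]$ and may use the entire history of the process. A *schedule* is a strategy that depends on time only.

The control cost in the infinite-horizon problem of [15] is linear in the power, so its long-run rate is determined by the average power. We say that a strategy has *average power at most $\rho$* if
$$U_B(t)\le\rho t+C\quad\text{for all }t,\tag{2}$$
where $C$ depends neither on chance nor on $S_0$.

A strategy *suppresses* the attack if there is $c>0$ such that $\mathbb Ev(S_t)\le C'e^{-ct}$ for every finite $S_0$, with $C'$ depending only on the diameter of $S_0$. Every finite outbreak then dies out almost surely. The *price of defense* $\rho_a$ is the infimum of the average powers of suppressing strategies. It is nonincreasing in $a$, and we write $\rho_\infty=\lim_{a\to\infty}\rho_a$.

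A schedule of period $T$ suppresses the attack if
$$\mathbb Ev(S_T)\le\tfrac14\,v(S_0)\quad\text{for every finite }S_0.\tag{3}$$
Indeed, (1) and (3) give $\mathbb Ev(S_t)\le e^T4^{-\lfloor t/T\rfloor}v(S_0)$.

### 4.1 Optimal Control with Large Peak Power

Let $\mathsf R_uS$ be the random set obtained from $S$ when only the attacker acts, with effort $u$. Define $\mathsf B_sS$ in the same way for the defender. Taking suprema over finite nonempty sets, put
$$M_R(u)=\sup_S\frac{\mathbb Ev(\mathsf R_uS)}{v(S)},\qquad M_B(s)=\sup_S\frac{\mathbb Ev(\mathsf B_sS)}{v(S)}.$$
Both functions are submultiplicative by the Markov property. Hence the limits
$$\gamma=\lim_{u\to\infty}\frac{\ln M_R(u)}u=\inf_{u>0}\frac{\ln M_R(u)}u,\qquad \mu=-\lim_{s\to\infty}\frac{\ln M_B(s)}s$$
exist, and by (1) they lie in $[0,1]$.

The *burst schedule* with parameters $\rho$ and $\tau$ pauses for time $\tau$, runs at power $a$ for time $\rho\tau/a$, and repeats. Its average power is at most $\rho$.

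The idea is as follows. An undefended outbreak grows in connected clusters, which forces $\gamma<1$. An isolated compromised node, in contrast, is cleaned at the full rate $1$ per unit of effort. We prove that on a strong enough expander every set, however clustered, is cleaned at this full exponential rate.

**Theorem 1.** *On every infinite network, $\gamma\le1-2/\Delta$, and $\rho_a\ge\gamma$ for all $a$. If*
$$2\lambda+\eta<1,\tag{4}$$
*then $\mu=1$ and*
$$\rho_\infty=\gamma .$$
*More precisely, under (4), for each $\rho>\gamma$ the burst schedule satisfies (3) for a suitable $\tau$ and all sufficiently large $a$.*

The proof is in Appendix A. Condition (4) requires no symmetry, and it allows short cycles and unequal degrees. For regular networks it reads $\lambda<1/2$. On regular trees, a separate argument reaches every degree.

**Theorem 2.** *On the $d$-regular tree with $d\ge3$,*
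$$\rho_\infty=\gamma=1-\frac2d .$$
*For each $\rho\in(1-2/d,\,1]$, the burst schedule satisfies (3) for a suitable $\tau$ and all sufficiently large $a$. If $d\ge4$, then $\mu=1$.*

The proof is in Appendix B. On the networks they cover, the two theorems have the following cyber security implications.

- A defender with a large peak needs to pay only for the rate at which an undefended outbreak grows, which is below the attacker's nominal power.
- Monitoring does not lower the large-peak price. A timer does as well as full knowledge of the network state.
- The saving has a cost in exposure, because the outbreak grows during each pause. The expected growth factor is at most $e^\tau$, whatever the size of the outbreak.

### 4.2 Control with Limited Peak Power

Now suppose that the defender can exceed the attacker only slightly. A different mechanism applies. When the powers are nearly equal, the two sides keep exchanging nodes and their common boundary becomes rough. By (1), a small advantage then acts across many edges. During a pause the attacker's territory becomes compact, so its large advantage acts across fewer edges.

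The *push schedule* pauses for time $\tau$, runs at power $1+\epsilon$ for time $\beta\tau/\epsilon$, and repeats. Its average power is
$$\frac{\beta+\beta\epsilon}{\beta+\epsilon},$$
which is less than $1$ when $\beta<1$.

**Theorem 3.** *Let the network be an infinite vertex-transitive expander, or the grid $\mathbb Z^m$ with $m\ge2$. For every $a>1$, some push schedule with $\beta<1$ and $1+\epsilon\le a$ suppresses the attack. Hence $\rho_a<1$. In the expander case, the schedule can be chosen to satisfy (3).*

The proof is in Appendix C. The saving it provides may be small. It shows that, on these networks, matching the attacker's power is never optimal for a defender that can both pause and exceed that power.

### 4.3 Finite Networks

The next result transfers the threshold to finite networks. On both sides of the threshold, the outcome holds with high probability.

**Theorem 4.** *Fix $d\ge3$, and let the network be a uniformly random $d$-regular graph on $n$ nodes, with $dn$ even and $n\to\infty$. The set $S_0$ has a prescribed size but may be placed after seeing the graph.*

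1. *Suppose that the defender uses a fixed periodic schedule satisfying (3) on the $d$-regular tree, such as those of Theorems 2 and 3. If $|S_0|=o(n)$, then with probability tending to $1$ all nodes are secure by time $O(\ln n)$.*
2. *For each $\rho<1-2/d$ there is $\delta>0$ with the following property. Suppose that the defender uses any strategy obeying (2), with $a$ and $C$ independent of $n$. If $|S_0|\to\infty$, then with probability tending to $1$ the attacker at some time occupies more than $\delta n$ nodes.*

The proof is in Appendix D.

## 5 Nash Equilibria When Both Players Choose Their Timing

A strategic attacker can undo the benefit of a known schedule. If it copies the defender's power at every moment, then by (1) the expected compromised volume stays constant. We show that secrecy restores the whole benefit.

Fix budgets $\rho_B,\rho_R>0$. A pure strategy of either player is a measurable schedule with values in $[0,a]$ whose average power is at most that player's budget. The players may randomize independently. Neither observes the opponent or the network during play. The attacker maximizes, and the defender minimizes, the expectation of the growth exponent
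$$\chi(\alpha_B,\alpha_R)=\limsup_{t\to\infty}\frac1t\ln\sup_{S_0}\frac{\mathbb Ev(S_t)}{v(S_0)}.$$
Inside this formula, $\mathbb E$ is taken for fixed schedules. If $\chi<0$, every finite outbreak dies out almost surely.

The *random burst* strategy divides time into periods of length $\tau$, and each period into $J=\lfloor a/\rho_B\rfloor$ equal slots. In each period it picks one slot, uniformly and independently. It uses power $J\rho_B$ in that slot and pauses in the others.

**Theorem 5.** *Suppose that the infinite network has $\mu=1$, as is the case under (4) and on regular trees of degree at least four. Put $\nu=\gamma\rho_R-\rho_B$. For every $\epsilon>0$ there is $\tau$ such that the following hold for all sufficiently large $a$.*

1. *The constant attack $\alpha_R=\rho_R$ guarantees $\chi\ge\nu$ against every defense schedule.*
2. *Random bursts guarantee $\chi\le\nu+\epsilon$ almost surely against each attack schedule. These two strategies therefore form an $\epsilon$-Nash equilibrium.*
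3. *If $\gamma\rho_R<\rho_B\le\rho_R$ and $3\epsilon<|\nu|$, then no pair of pure strategies is an $\epsilon$-Nash equilibrium.*

The proof is in Appendix E. For large peak power, there are three regimes.

- If $\rho_B<\gamma\rho_R$, the attacker obtains exponential growth without any timing.
- If $\gamma\rho_R<\rho_B\le\rho_R$, the defender wins, although the attacker has the same peak and at least the same budget. Secrecy is essential here, because a leaked schedule can be copied.
- If $\rho_B>\rho_R$, the defender wins, and the decay rate exceeds the well-mixed value $\rho_B-\rho_R$ by about $(1-\gamma)\rho_R$.

## 6 Conclusion

In the exact model of active cyber defense, timing can substitute for power. We determined the large-peak price of defense on networks satisfying (4), on regular trees and on random regular networks. We also found approximate equilibria of the timing game when $\mu=1$. The well-mixed and mean-field models miss the effect entirely.

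Several questions remain. The exact price at a fixed finite peak is unknown, even on trees. We conjecture that the line is the only infinite vertex-transitive network on which parity cannot be beaten, but we have proved this only for expanders and grids. It is also open how the value of the game changes when the attacker detects bursts after a delay.

## References

1. M. Benaïm, C. Lobry. Lotka–Volterra with randomly fluctuating environments or "how switching between beneficial environments can make survival harder". *Ann. Appl. Probab.* 26, 2016.
2. B. Bollobás. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European J. Combin.* 1, 1980.
3. F. Bonacina et al. Ethics in rotten apples: A network epidemiology approach for active cyber defense. arXiv:2306.17533.
4. C. Borgs, J. Chayes, A. Ganesh, A. Saberi. How to distribute antidote to control epidemics. *Random Structures Algorithms* 37, 2010.
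5. M. Bramson, D. Griffeath. On the Williams–Bjerknes tumour growth model I. *Ann. Probab.* 9, 1981.
6. J. T. Cox, R. Durrett, E. Perkins. Voter model perturbations and reaction diffusion equations. *Astérisque* 349, 2013.
7. M. van Dijk, A. Juels, A. Oprea, R. Rivest. FlipIt: The game of "stealthy takeover". *J. Cryptology* 26, 2013.
8. K. Drakopoulos, A. Ozdaglar, J. Tsitsiklis. An efficient curing policy for epidemics on graphs. arXiv:1407.2241.
9. R. Durrett, J. Foo, K. Leder. Spatial Moran models, II: Cancer initiation in spatially structured tissue. *J. Math. Biol.* 72, 2016.
10. S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.* 43, 2006.
11. J. F. C. Kingman. The first birth problem for an age-dependent branching process. *Ann. Probab.* 3, 1975.
12. T. M. Liggett. *Interacting Particle Systems.* Springer, 1985.
13. Q. Liu, X. Zhou, P. Van Mieghem. Pulse strategy for suppressing spreading on networks. *EPL* 127, 38001, 2019.
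14. O. Louidor, R. Tessler, A. Vandenberg-Rodes. The Williams–Bjerknes model on regular trees. *Ann. Appl. Probab.* 24, 2014.
15. W. Lu, S. Xu, X. Yi. Optimizing active cyber defense. *GameSec*, 2013. arXiv:1603.08312.
16. R. Lyons, R. Pemantle, Y. Peres. Resistance bounds for first-passage percolation and maximum flow. *J. Combin. Theory Ser. A* 86, 1999.
17. R. Lyons, Y. Peres. *Probability on Trees and Networks.* Cambridge University Press, 2016.
18. M. I. Sejunti, D. Taylor, N. Masuda. A Parrondo paradox in susceptible-infectious-susceptible dynamics over periodic temporal networks. arXiv:2406.16787.
19. T. Williams, R. Bjerknes. Stochastic model for abnormal clone spread through epithelial basal layer. *Nature* 236, 1972.
20. S. Xu. Cybersecurity dynamics: A foundation for the science of cybersecurity. arXiv:2010.05683.
21. S. Xu, W. Lu, H. Li. A stochastic model of active cyber defense dynamics. *Internet Math.* 11, 2015. arXiv:1603.08309.
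22. R. Zheng, W. Lu, S. Xu. Active cyber defense dynamics exhibiting rich phenomena. *HotSoS*, 2015.

## A Proof of Theorem 1

For given schedules, we use the standard graphical construction. Red and blue arrows from $y$ to $x$ arrive as independent Poisson processes of rates $\alpha_RP(x,y)$ and $\alpha_BP(x,y)$. A red arrow compromises $x$ if $y$ is compromised. A blue arrow cleans $x$ if $y$ is secure.

A *chain* is a path of arrows, possibly empty, that arrive in the order of the path. If the colors being counted have total effort $\Lambda$, then
$$\mathbb E\,\#\{\text{chains of }j\text{ arrows from }y\text{ to }x\}=\frac{\Lambda^j}{j!}P^j(x,y).\tag{5}$$
Under any strategy, $S_t$ is dominated by a branching random walk with bounded rates and steps. This justifies every use of Dynkin's formula below.

**Lemma 1.** *For any attack schedule and any defense strategy,*
$$\mathbb E\big[e^{U_B(T)}v(S_T)\big]\ge\mathbb Ev(\mathsf R_{U_R(T)}S_0).$$

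*Proof.* Put $f(t,S)=\mathbb Ev(\mathsf R_{U_R(T)-U_R(t)}S)$, so that $\partial_tf+\alpha_RL_Rf=0$. With common arrows, $\mathsf R_uS=\bigcup_{x\in S}\mathsf R_u\{x\}$. Hence the sets $\mathsf R_uS\setminus\mathsf R_u(S\setminus x)$, for $x\in S$, are disjoint subsets of $\mathsf R_uS$. It follows that
$$L_Bf(t,S)\ge-\sum_{x\in S}\big[f(t,S)-f(t,S\setminus x)\big]\ge-f(t,S).$$
Thus $e^{U_B(t)}f(t,S_t)$ is a submartingale on $[0,T]$. □

**Lemma 2.** *Suppose that the attack and defense schedules spend efforts $u$ and $s$, respectively, in some time interval. If the interval starts from the set $A$ and ends with the set $S'$, then*
$$\mathbb Ev(S')\le\mathbb Ev(\mathsf B_sA)+e^s(e^u-1)\,v(A).$$

*Proof.* Let the interval start at time $0$. Let $\tilde S_t\subseteq S_t$ be driven by the blue arrows only, and put $X_t=S_t\setminus\tilde S_t$. A node enters $X_t$ only through a red arrow from $S_t$ or a blue arrow from $X_t$. Therefore
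$$\frac d{dt}\mathbb Ev(X_t)\le\alpha_R\,\mathbb Ev(S_t)+\alpha_B\,\mathbb Ev(X_t).$$
By (1), $\mathbb Ev(S_t)\le e^{U_R(t)}v(A)$. Grönwall's inequality gives the claim. □

**Lemma 3.** *Under (4),* $\displaystyle M_B(s)\le\Big(1+\frac{\lambda}{1-2\lambda-\eta}\Big)e^{-s}$.

*Proof.* Fix a finite set $A$ and put $q_s(F)=\mathbb P(F\subseteq\mathsf B_sA)$. Then
$$\dot q(F)=\sum_{x\in F,\,z\notin F}P(x,z)\,[q(F\cup z)-q(F)].\tag{6}$$
Since $q$ decreases as $F$ grows, for $x\ne y$ we obtain $\dot q(x,y)\le\mathcal Lq(x,y)$, where
$$\mathcal Lf(x,y)=\sum_{z\ne y}P(x,z)[f(z,y)-f(x,y)]+\sum_{z\ne x}P(y,z)[f(x,z)-f(x,y)].$$

Let $p_s\ge0$ vanish outside $A$ and solve $\dot p=(P-I)p$ on $A$, with $p_0=1_A$. Put $f_s(x,y)=e^{\eta s}p_s(x)p_s(y)$. For distinct $x,y\in A$,
$$\begin{aligned}e^{-\eta s}(\dot f-\mathcal Lf)&=\eta p(x)p(y)+P(x,y)\big(p(y)-p(x)\big)p(y)+P(y,x)\big(p(x)-p(y)\big)p(x)\\&\ge\Big[\eta-\big(\sqrt{P(x,y)}-\sqrt{P(y,x)}\big)^2\Big]p(x)p(y)\ \ge\ 0 .\end{aligned}$$
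The functions $q$ and $f$ agree at time $0$, and both vanish if an argument lies outside $A$. On distinct pairs in $A$, the operator $\mathcal L$ is a finite matrix with nonnegative off-diagonal entries. The comparison principle therefore gives $q_s(x,y)\le f_s(x,y)$.

Next, $\frac d{ds}\langle p,p\rangle\le-2(1-\lambda)\langle p,p\rangle$. Let $N(s)=\mathbb Ev(\mathsf B_sA)$. Applying (6) to single nodes gives
$$\dot N\le-N+e^{\eta s}\langle p,Pp\rangle\le-N+\lambda e^{-(2-2\lambda-\eta)s}v(A).$$
Multiply by $e^s$ and integrate. □

*Proof of Theorem 1.* Since $\mathsf R_uS=\bigcup_{x\in S}\mathsf R_u\{x\}$, the supremum defining $M_R$ may be restricted to single nodes. The set $\mathsf R_u\{x\}$ is connected, and every connected set satisfies
$$|\partial S|\le v(S)-2(|S|-1)\le(1-2/\Delta)v(S)+2 .$$
With (1), this gives $\gamma\le1-2/\Delta$.

Suppose that a strategy obeys (2) and suppresses the attack. Lemma 1, applied to all single nodes, yields
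$$C'e^{-cT}\ge e^{-\rho T-C}M_R(T)\ge e^{(\gamma-\rho)T-C}$$
for all $T$. Hence $\rho>\gamma$, and so $\rho_a\ge\gamma$.

By Lemma 2, one period of the burst schedule satisfies
$$\mathbb Ev(S_T)\le\mathbb Ev(\mathsf B_{\rho\tau}\mathsf R_\tau S_0)+e^{(1+\rho)\tau}\big(e^{\rho\tau/a}-1\big)v(S_0).\tag{7}$$
Under (4), Lemma 3 gives $\mu=1$. The first term on the right is then at most $e^{(\gamma-\rho+o(1))\tau}v(S_0)$, uniformly in $S_0$. For $\rho>\gamma$, taking first $\tau$ and then $a$ large gives (3). □

## B Proof of Theorem 2

*Proof.* Rescale effort so that each directed edge carries arrows at rate $1$. A connected set has $|\partial S|=(d-2)|S|+2$, which gives
$$e^{(d-2)\tau}\le M_R(\tau)\le3e^{(d-2)\tau}.$$
In the original units, $\gamma=1-2/d$, and Theorem 1 gives the lower bound on the price.

For the upper bound, we prove that for every $\theta\in(0,d)$,
$$\mathbb E|\mathsf B_\ell\mathsf R_\tau S|\le C_\theta\,e^{(d-2)\tau-\theta\ell}\,|S|\qquad(0\le\ell\le\tau).\tag{8}$$
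Taking $\ell=\rho\tau$ with $\theta\rho>d-2$ and using (7) then gives (3). Below, $C$ and $c$ denote positive constants depending only on $d$, and norms refer to counting measure.

Give the edges independent exponential passage times of mean $1$. Then $\mathsf R_uA$ has the law of the set of nodes within passage time $u$ of $A$. Tracing blue arrows backward shows that $\mathbb P(x\in\mathsf B_\ell A)$ is the probability that all nodes within passage time $\ell$ of $x$ lie in $A$.

Fix an end of the tree, so that every node has one parent and $q=d-1$ children. Let $Df(x)$ be the average of $f$ over the children of $x$. Jensen's inequality gives
$$\|D^nf\|_k^k\le q^{-n}\|f\|_k^k\qquad(k\ge1).\tag{9}$$

**Step 1: fast descent.** Let $\Theta_n$ be the least passage time from a node to its descendants $n$ levels below. The first-birth theorem of Hammersley, Kingman and Biggins [11] states that $\Theta_n/n$ converges almost surely to the root $t_q\in(0,1)$ of $qte^{1-t}=1$. The convergence also holds in mean, because $\Theta_n/n$ is bounded in $L^2$.

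Put $w=2q$ if $q\ge3$, and $w=4.3$ if $q=2$. The function $qte^{1-t}$ increases on $(0,1)$ and exceeds $1$ at $t=1/w$; for $q=2$ its value there is $1.0019\ldots$ Hence $\mathbb E\Theta_j<j/w$ for some $j$. Descending greedily, $j$ levels at a time, bounds $\Theta_n$ by a sum of $\lceil n/j\rceil$ independent copies of $\Theta_j$. If $\zeta$ is the passage time of one further edge, Chernoff's bound gives
$$\mathbb P\big(\zeta+\Theta_{\lfloor wt\rfloor}>t\big)\le Ce^{-ct}\qquad(t\ge0).\tag{10}$$
By symmetry, the descendant attaining $\Theta_n$ is uniformly distributed.

**Step 2: many independent descents.** Fix an integer $k\ge\max(3,d/c)$, with $c$ from (10). Let $\sigma$ be the time at which the passage-time ball around $x$ reaches $k$ nodes. It is a sum of independent exponentials with rates $(d-2)i+2\ge d$, for $1\le i<k$. Hence $\mathbb Ee^{\theta\sigma}<\infty$.

At time $\sigma$, the ball has at least $k$ children $y_1,\dots,y_k$ outside it. They lie within distance $k$ of $x$, and their subtrees are disjoint and unexplored. Put $t=(\ell-\sigma)^+$ and $n=\lfloor wt\rfloor$. By memorylessness and (10), the conditional probability that the ball of radius $\ell$ lies in $A$ is at most
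$$\prod_{i=1}^k\big(Ce^{-ct}+D^n1_A(y_i)\big)\le C\Big(e^{-dt}+\sum_{y:\ \mathrm{dist}(x,y)\le k}\big(D^n1_A(y)\big)^k\Big).$$
The law of $\sigma$ does not depend on $x$. Summing over $x\in A$ therefore gives
$$\mathbb E|\mathsf B_\ell A|\le C\,\mathbb E\Big[e^{-dt}|A|+\|D^n1_A\|_k^k\Big],\qquad \mathbb Ee^{-dt}\le e^{-\theta\ell}\,\mathbb Ee^{\theta\sigma}.\tag{11}$$

**Case 1: $d\ge4$.** Here $w\ln q>d$, so (9) gives $\|D^n1_A\|_k^k\le Ce^{-dt}|A|$. By (11), $M_B(\ell)\le C_\theta e^{-\theta\ell}$ for all $\ell$. This proves (8), and it shows that $\mu=1$ in the original units.

**Case 2: $d=3$.** Here $w\ln2$ is slightly below $3$, but $w(\ln2+0.01)>3$. By (11), it suffices to show that the random set $A=\mathsf R_\tau S$ satisfies
$$\mathbb E\|D^n1_A\|_k^k\le C\,2^{-n}e^{\tau-n/100}\,|S|\qquad(0\le n\le10\tau).\tag{12}$$

Put $u=n/10$ and $r=\lfloor n/2\rfloor$. Condition on $A_0=\mathsf R_{\tau-u}S$, so that $A=\mathsf R_uA_0$. For any $z\ge1$, a path of $i$ edges is crossed within time $u$ with probability at most $z^{-i}e^{(z-1)u}$. Let $A'$ consist of the nodes reached from $A_0$ within time $u$ along a path of at most $r$ edges. Let $A''=A\setminus A'$.

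Taking $z=5$ gives
$$\mathbb E|A''|\le C(2/5)^{5u}e^{4u}|A_0|\le C|A_0|.$$
By (9), $\mathbb E\|D^n1_{A''}\|_k^k\le C2^{-n}|A_0|$.

Now put $f(x)=\mathbb P(x\in A')$. The operators that take the value at the parent and that sum over the children both have $\ell^2$ norm $\sqrt2$. A path first ascends and then descends, so summation over the sphere of radius $i$ has norm at most $(i+1)2^{i/2}$. Taking $z=1.45>\sqrt2$ and summing over $i$ gives
$$\|f\|_2^2\le Ce^{0.9u}|A_0|.$$
We also have $\|f\|_1\le3e^u|A_0|$.

The moment $\mathbb E(D^n1_{A'}(y))^k$ is the probability that $k$ independent uniform descendants of $y$, taken $n$ levels below it, all lie in $A'$. Nodes more than $2r$ apart belong to $A'$ independently. Given the first descendant, all the others lie within distance $2r$ of it with probability $2^{-(n-r)(k-1)}\le2^{-n}$. Therefore
$$\mathbb E\big(D^n1_{A'}(y)\big)^k\le k\big(D^nf(y)\big)^2+2^{-n}D^nf(y).$$
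By (9), the sum of this over $y$ is at most $C2^{-n}e^{0.9u}|A_0|$.

Combine the bounds for $A'$ and $A''$, and use $\mathbb E|A_0|\le3e^{\tau-u}|S|$. The result is $C2^{-n}e^{\tau-0.1u}|S|$, which is (12). □

## C Proof of Theorem 3

*Proof.* During a push, $L=L_0+\epsilon L_B$, where $L_0=L_R+L_B$. Under $L_0$, each node copies a uniformly chosen neighbor at rate $1$. The networks in this proof are regular, so $P$ is symmetric. We write $(f,h)=\sum_xf(x)h(x)$.

**Case 1: a vertex-transitive expander of degree $d$.** The operator $\Gamma=(I-P)^{-1}$ is positive definite, has nonnegative entries, and has norm at most $1/(1-\lambda)$. By transitivity, $g=\Gamma(x,x)$ does not depend on $x$.

*The push.* Let $\phi=\Gamma1_S$ and $Q(S)=(1_S,\phi)$. Adding $y$ to $S$ changes $Q$ by $2\phi(y)+g$. Removing $x$ changes it by $-2\phi(x)+g\le0$. By the symmetry of $P$,
$$\sum_{x\in S,\,y\notin S}P(x,y)\big(\phi(x)-\phi(y)\big)=\big(1_S,(I-P)\phi\big)=|S|.$$
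Consequently,
$$L_0Q=\frac{2g}{d}|\partial S|-2|S|,\qquad L_BQ\le0,\qquad L|S|=-\frac\epsilon d|\partial S|.$$
The function $\Phi=|S|+\epsilon Q/(2g)$ thus satisfies $L\Phi\le-\epsilon|S|/g$. With $K=1/(2g(1-\lambda))$, we have $|S|\le\Phi\le(1+K\epsilon)|S|$. So a push multiplies the expected size by at most
$$(1+K\epsilon)\exp\Big(-\frac{\beta\tau}{g(1+K\epsilon)}\Big).\tag{13}$$

*The pause.* Let $h_S(y)$ be the probability that simple random walk from $y$ never visits $S$. Let $e_S=1_S\cdot Ph_S$ be the escape probability, and define the capacity
$$\mathrm{cap}(S)=\sum_{x\in S}e_S(x)=\sum_{x\in S,\,y\notin S}P(x,y)h_S(y).$$
Decomposing at the last visit to $S$ gives $1-h_S=\Gamma e_S$ (see [17] for background). This function equals $1$ on $S$. Hence $\mathrm{cap}(S)=(\Gamma e_S,(I-P)\Gamma e_S)$, and
$$(1-\lambda)|S|\le\mathrm{cap}(S)\le|S|.$$
For $y\notin S$,
$$\mathrm{cap}(S)=(e_S,\Gamma e_{S\cup y})=(1-h_S,\,e_{S\cup y})=\mathrm{cap}(S\cup y)-h_S(y)\,e_{S\cup y}(y).$$

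Suppose that $y$ has a neighbor $x\in S$. Solving $\Gamma e_{\{x,y\}}=1$ on $\{x,y\}$ and using $\Gamma(x,y)\ge g/d$, we get
$$e_{S\cup y}(y)\le e_{\{x,y\}}(y)=\frac1{g+\Gamma(x,y)}\le\frac d{(d+1)g}.$$
It follows that $L_R\,\mathrm{cap}\le\frac{d}{(d+1)g}\,\mathrm{cap}$. So a pause multiplies the expected size by at most
$$\frac1{1-\lambda}\exp\Big(\frac{d\,\tau}{(d+1)g}\Big).\tag{14}$$

Choose $\beta\in(\frac d{d+1},1)$. Then choose $\epsilon\in(0,a-1]$ with $\beta/(1+K\epsilon)>\frac d{d+1}$. The product of (13) and (14) tends to zero as $\tau\to\infty$, which proves (3).

**Case 2: the grid $\mathbb Z^m$.** For $0<\epsilon\le1/2$, define
$$W(S)=\sum_{x\in S}e^{\epsilon x_1},\qquad q_z(S)=\sum_xe^{\epsilon(x_1+z_1/2)}\,\big|1_S(x)-1_S(x+z)\big|.$$
Let $\bar q$ be the average of $q_b$ over the $2m$ unit vectors $b$. Note that $q_0=0$. Moving the absolute value outside the sum gives
$$q_z\ge2\,|\sinh(\epsilon z_1/2)|\,W\ge\epsilon|z_1|W.\tag{15}$$
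Direct computation gives
$$L_0W=\frac{\cosh\epsilon-1}mW\le\epsilon^2W,\qquad L_BW\le-\tfrac12e^{-\epsilon/2}\bar q\le-\tfrac38\bar q.\tag{16}$$
For $z\ne0$, letting either $x$ or $x+z$ copy a neighbor gives
$$L_0q_z=\frac1{2m}\sum_b2\cosh(\epsilon b_1/2)\,q_{z+b}-2q_z\ \ge\ 2\,(P-I)q\,(z),\tag{17}$$
where $P$ acts on the variable $z$.

*The push.* Let $H(z)$ be the probability that simple random walk from $z$ hits $0$ before leaving $[-N,N]^m$, with $H=0$ outside this box. Then $H(0)=1$, and $(P-I)H\ge0$ away from $0$. By the symmetry of $P$,
$$h:=\sum_z|z_1|\,(P-I)H(z)=\frac1m\sum_{z:\,z_1=0}H(z).$$

As $N\to\infty$, $H(z)$ increases to the probability of ever hitting $0$ from $z$. For $m=2$ this probability is $1$. For $m\ge3$ it is proportional to the Green function, whose sum over the hyperplane $z_1=0$ is infinite because the first coordinate of the walk is recurrent. In both cases we can fix $N$ with $h\ge36$. (On the line, $h=1$ for every $N$.)

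Put $Q=\sum_zH(z)q_z$. From (17), summation by parts and (15),
$$L_0Q\ge2\sum_zq_z\,(P-I)H(z)-2\bar q\ \ge\ 2\epsilon hW-2\bar q.\tag{18}$$
Changing the state of $x$ changes $Q$ by at most $Ke^{\epsilon x_1}$, where $K=2e^N(2N+1)^m$. Thus $0\le Q\le KW$ and $|L_BQ|\le K|L_BW|$.

Fix $\epsilon=\min\{1/2,\ a-1,\ 8/(3K)\}$ and put $\Phi=W-\epsilon Q/8$. Then $\frac23W\le\Phi\le W$, and $L_B\Phi\le\frac23L_BW\le-\bar q/4$. Together with (16) and (18), this gives
$$L\Phi\le\epsilon^2W-\frac{\epsilon^2h}4W+\frac\epsilon4\bar q-\frac\epsilon4\bar q\le-8\epsilon^2\Phi .$$
With $\beta=1/2$, a push therefore multiplies $\mathbb EW$ by at most $\frac32e^{-4\epsilon\tau}$.

*The pause.* By translation invariance, $\mathbb EW(\mathsf R_\tau S)\le W(S)\,\mathbb EW(\mathsf R_\tau\{0\})$. Count all nodes within distance $3\tau$ of the origin, and use (5) for the others:
$$\mathbb EW(\mathsf R_\tau\{0\})\le(6\tau+1)^me^{3\epsilon\tau}+\sum_{j>3\tau}\frac{\tau^je^{\epsilon j}}{j!}\le\big((6\tau+1)^m+1\big)e^{3\epsilon\tau}.$$
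The last step holds because the sum is at most $e^{-3(1-\epsilon)\tau}e^{e\tau}$ and $e<3$.

A full period thus multiplies $\mathbb EW$ by at most $\frac32((6\tau+1)^m+1)e^{-\epsilon\tau}$, which is less than $1$ for large $\tau$. Within a period, $\mathbb EW$ grows by at most a constant factor. Hence $\mathbb EW(S_t)\le Ce^{-ct}W(S_0)$ for some $c>0$.

By reflection, the same holds for $W(-S_t)$, and $2|S|\le W(S)+W(-S)$. After translating $S_0$ to contain the origin, $W(S_0)+W(-S_0)$ is bounded in terms of the diameter of $S_0$. So the schedule suppresses the attack. □

## D Proof of Theorem 4

*Proof.* We use two standard facts about random $d$-regular graphs.

- For each $\xi>0$ there is $\delta>0$ such that, with probability tending to $1$, every set of $k\le\delta n$ nodes spans at most $(1+\xi)k$ edges [10, Section 4.6].
- The number $Y$ of cycles of length at most $1/\xi$ is bounded in probability [2].

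We take $\xi<1/2$ and condition on a graph with the first property.

**Part 1.** Let $T$ be the period. Put $\Lambda=T+U_B(T)$ and $\epsilon_r=\sum_{j\ge r}\Lambda^j/j!$. Consider one period, started from a set $S$ with $|S|\le\delta'n$, where $\delta'=\delta d^{-2r-1}$. Let $N_1$ and $N_2$ be the sets of nodes within distance $r$ and $2r$ of $S$. Then $|N_1|\le d^{r+1}|S|$ and $|N_2|\le d^{2r+1}|S|\le\delta n$.

A component of $N_2$ with $k$ nodes becomes a tree after at most $\xi k+1$ edge deletions. If $k\ge1/\xi$, this is at most $2\xi k$. Otherwise at most one deletion is needed, and it can be charged to a short cycle. So at most $2\xi|N_2|+Y$ deletions leave a spanning forest of $N_2$.

Embed this forest in the $d$-regular tree. Run the process on both graphs from $S$, with the same arrows on forest edges. Call a node *complete* if all its $d$ edges belong to the forest. A node has the same final state in both processes if every chain ending at it visits only complete nodes. An incomplete node of $N_2$ either is an endpoint of a deleted edge or lies at distance $2r$ from $S$. By (5), we have three bounds:

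- A given node of $N_1$ is the end of a chain with at least $r$ arrows with probability at most $\epsilon_r$.
- Chains from a given node reach at most $e^\Lambda$ nodes in expectation.
- At most $\epsilon_r|S|$ nodes outside $N_1$ are compromised in expectation.

Combining these with (3) on the tree gives
$$\mathbb E|S_T|\le\tfrac14|S|+(d^{r+1}+1)\epsilon_r|S|+2e^\Lambda\big(2\xi d^{2r+1}|S|+Y\big).$$
Take $r$ large and then $\xi$ small. On graphs with $2e^\Lambda Y\le K$, the right side is then at most $\frac12|S|+K$.

Let $X_k=|S_{kT}|$ up to and including the first $k$ at which this exceeds $\delta'n$, and let $X_k=0$ afterwards. Then $\mathbb EX_k\le2^{-k}X_0+2K$. Put $k_0=\lceil\log_2n\rceil$. By Markov's inequality, the probability of exceeding $\delta'n$ by step $2k_0$ is at most
$$\frac{2X_0+2K(2k_0+1)}{\delta'n}=o(1).$$

Fix $M$. For large $n$, every nonempty set of at most $M$ nodes has a boundary edge. Such a set is cleaned within one period if no red arrow leaves any of its nodes and at most $M$ specified blue arrows arrive in order. This event has probability at least some $p_M>0$ that does not depend on $n$. Hence $\sum_k\mathbb P(1\le X_k\le M)\le1/p_M$, and some $k\in[k_0,2k_0]$ satisfies
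$$\mathbb P(X_k\ge1)\le\frac1{k_0p_M}+\frac{2K+1}M .$$
Let $n$, then $M$, and then $K$ tend to infinity. This proves that $S_{2k_0T}$ is empty with probability tending to $1$.

**Part 2.** Choose $\xi$ so that $\kappa=1-2(1+\xi)/d>\rho$. Stop the process when $|S_t|$ leaves $[1,\delta n]$. This happens almost surely, because until then the upward jump rate is at least $\kappa$ and the total rate is bounded.

Before stopping, $h_t=|\partial S_t|/(d|S_t|)$ lies in $[\kappa,1]$. By (2),
$$I(t):=\int_0^t(1-\alpha_B(s))\,h_s\,ds\ \ge\ (\kappa-\rho)t-C.$$
By (1), the stopped process $Z_t=e^{-I(t)}|S_t|$ is a martingale. Its predictable quadratic variation grows at rate at most
$$e^{-2I(t)}(1+a)|S_t|\le(1+a)\,e^{C-(\kappa-\rho)t}Z_t .$$
Its variance is therefore at most $(1+a)e^C|S_0|/(\kappa-\rho)$ at all times. By Chebyshev's inequality, the process stops at $0$ with probability $O(1/|S_0|)$. □

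## E Proof of Theorem 5

*Proof.* **Part 1.** Let $a\ge\rho_R$. By Lemma 1,
$$\sup_{S_0}\frac{\mathbb Ev(S_t)}{v(S_0)}\ge e^{-U_B(t)}M_R(\rho_Rt)\ge e^{\nu t-C}.$$

**Part 2.** Fix $\delta\in(0,1)$. Since $\mu=1$, there is $K\ge1$ such that, for all $u,s\ge0$,
$$M_R(u)\le Ke^{(\gamma+\delta)u},\qquad M_B(s)\le Ke^{-(1-\delta)s}.$$
Each burst has effort $s=\rho_B\tau$, so random bursts respect the budget.

Fix an attack schedule, and let $u_i$ be its effort during the $i$-th burst. By Lemma 2, that burst multiplies the expected volume by at most
$$Ke^{-(1-\delta)s}\big(1+e^{2s}(e^{u_i}-1)\big)\le K\exp\big(-(1-\delta)s+e^{2s}u_i\big),$$
where the last step is Bernoulli's inequality. The first $k$ periods consist of $k$ bursts and at most $k+1$ pauses. Hence, for every choice of slots,
$$\ln\sup_{S_0}\frac{\mathbb Ev(S_{k\tau})}{v(S_0)}\le(2k+1)\ln K+(\gamma+\delta)U_R(k\tau)-(1-\delta)sk+e^{2s}\sum_{i\le k}u_i .$$

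As functions of the random slots, the $u_i$ are independent and bounded, and the first $k$ means sum to $U_R(k\tau)/J$. Within a period, the expected volume grows by a factor of at most $e^{a\tau}$. The strong law of large numbers gives, almost surely,
$$\chi\le\nu+\delta(\rho_R+\rho_B)+\frac{2\ln K}\tau+\frac{e^{2s}\rho_R}J .$$
Choose $\delta$ small, then $\tau$ large, and then $a$ large, so that the right side is at most $\nu+\epsilon$. By Fubini's theorem, the bound also holds against independently randomized attacks. Together with Part 1, this shows that neither player gains more than $\epsilon$ by deviating.

**Part 3.** Suppose that a pair of pure strategies with payoff $\chi$ is an $\epsilon$-Nash equilibrium. Since $\rho_B\le\rho_R$, the attacker may copy the defender's schedule, which yields payoff $0$ by (1). Thus $\chi\ge-\epsilon$. By Part 2, some realization of the random bursts holds the given attack schedule to at most $\nu+\epsilon$. Thus $\chi\le\nu+2\epsilon$. Since $\nu<0$, these inequalities force $|\nu|\le3\epsilon$, a contradiction. □
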